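\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}
\newenvironment{pf}{\noindent{\bf Proof:}\ }{\hfill\rule{6pt}{6pt}\par\bigskip}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Impulse Stability of Large Flocks:\\ the Exact Order of the Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader is followed along a line by $N$ damped oscillators. Each follower compares its position and its velocity, using the same nonnegative weights, with those of finitely many neighbors in front and behind. All use the same rule, except for a bounded number at the rear. The leader receives a kick. For nearest neighbors, Veerman and Tangerman conjectured that the transient is exponential in $N$ unless the weights are symmetric, and this has since been proved. We determine the size of the transient up to a bounded factor, for every range of interaction. If the damping exceeds a finite threshold, the largest deviation from formation has exact order
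$N+\kappa^{-N/2}+N^{-1/m}\Lambda^N$,
where $\kappa$, $\Lambda$ and $m$ are computed from the weights and the gains. Under a nondegeneracy condition at the rear, large flocks with damping below the threshold are not asymptotically stable. For the original nearest neighbor flock the threshold is zero. When that flock favors the agent in front, we show that its last agent moves as a Gaussian wave packet, and we find the height of the packet including the leading constant.
\end{abstract}

\section{Introduction}

In this paper we ask how far a long line of damped oscillators is thrown out of formation when its leader suddenly starts to move. We want an answer that is correct up to a bounded factor and is not tied to nearest neighbor interaction.

The basic example gives weight $1-\rho$ to the neighbor in front and $\rho$ to the neighbor behind. For $\rho=\frac12$ the transient is linear in the number $N$ of followers \cite{VST}. For other $\rho\in(0,1)$ the frequency response is exponentially large \cite{V}. Veerman and Tangerman \cite{VT} showed that the impulse response is exponentially large for $\rho>\frac12$ and conjectured the same for $\rho<\frac12$. In the latter case no pole dominates, and their method gave no approximation of the orbit. The conjecture was settled by Tangerman, Veerman and Sto\v si\'c \cite{TVS}; see the summary in \cite[Theorem 2.5]{CV}. Lower bounds in the frequency domain are known for more general agents and couplings \cite{MB,HMHS}. The problem of finding growth rates when there are several neighbors on each side was raised in \cite{V}. The descriptions of linearly growing transients in \cite{CV} and, for next nearest neighbors, in \cite{HCCV} allow different weights for position and velocity, but they rest on conjectures.

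We study the following systems. Fix $L,R\ge1$ and weights $p_{-L},\dots,p_R\geq0$ with
\[
\sum_j p_j=1,\qquad p_{-L}\,p_R>0,\qquad \gcd\{j:p_j>0\}=1 .
\]
The followers are numbered $1,\dots,N$, and every index $l\le0$ stands for the leader. Given gains $f,g<0$, the equations are
\begin{equation}\label{eq:model}
\ddot z_k=\sum_l Q_{kl}\,\big[f(z_k-z_l)+g(\dot z_k-\dot z_l)\big],\qquad 1\le k\le N .
\end{equation}
Fix $J\ge R$ and put $n=N-J$. For $k\le n$ we take $Q_{k,k+j}=p_j$. The last $J$ agents form the \emph{tail}. Their rows are arbitrary probability vectors on $\{n-L+1,\dots,N\}$, with $Q_{kl}$ depending only on $N-k$ and $N-l$. We require only that a chain of positive weights leads from each tail agent out of the tail. The flock of \cite{VT} has $L=R=J=1$, $p_{-1}=1-\rho$, $p_1=\rho$ and $Q_{N,N-1}=1$. Another choice is the \emph{clamped} tail, which keeps the weights $p_j$ and replaces each missing agent by agent $N$.

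The followers start at rest at $z_k=0$, and $z_0(t)=t$ for $t\ge0$. Let $P=I-(Q_{kl})_{1\le k,l\le N}$, and let $\one$ be a vector of ones. The deviations $y_k=z_k-z_0$ satisfy
\begin{equation}\label{eq:y}
\ddot y=P(fy+g\dot y),\qquad y(0)=0,\qquad \dot y(0)=-\one .
\end{equation}
We measure the transient by $Z_N=\max_k\sup_{t>0}|y_k(t)|$ and the damping by $\beta=g^2/|f|$.

Our main result, Theorem \ref{theo:main}, gives a finite threshold $\beta_s$ such that for all $\beta>\beta_s$
\[
Z_N\asymp N+\kappa^{-N/2}+N^{-1/m}\Lambda^N .
\]
The first term is the time a signal needs to cross the flock. The second comes from one slow oscillation. The third comes from a wave packet that is amplified by a factor $\Lambda$ per agent, and is omitted if $\Lambda\le1$. The numbers $\kappa$, $\Lambda$ and $m$ do not depend on the tail. The formula also gives the exact damping at which exponential growth, if it does so at all, turns into linear growth (Corollary \ref{cor:stable}).

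Under a nondegeneracy condition, which holds for the clamped tail and whenever $R=1$, large flocks with $\beta<\beta_s$ are not asymptotically stable (Theorem \ref{theo:threshold}). For such tails only the value $\beta=\beta_s$ is left undecided. For the flock of \cite{VT} we have $\beta_s=0$, and for $0<\rho<\frac12$ Theorem \ref{theo:packet} gives the orbit of the last agent uniformly in time.

Several of our tools have a history. The ordering of characteristic roots is that of Schmidt and Spitzer \cite{SS}. The splitting of the spectrum into a bulk part and a boundary part parallels the theory of absolute and convective instability \cite{SaSc}. The wave packet is estimated in the way that convolution powers are in \cite{RS}.

\medskip
\noindent{\bf Notational Conventions:} The weights, the tail and the gains are fixed, and $N$ is large. The positive constants $c$, $C$ and $q<1$ may change from line to line, but never depend on $N$, $k$ or $t$. We write $A\asymp B$ for $cB\le A\le CB$.

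\section{Preliminary Results}

In this section we describe the stability region and the roots of the characteristic equation. Set
\[
\lambda(\nu)=\frac{\nu^2}{f+g\nu},\qquad U_\beta=\{\lambda(\nu):\Re\nu\ge0\},\qquad \mathbb D=\{\lambda:|1-\lambda|\le1\}.
\]
The Markov chain with transition probabilities $Q_{kl}$ reaches the leader from every state. So the spectrum of $P$ lies in the interior of $\mathbb D$. The following criterion is standard.

\begin{lem}\label{lem:region}
The flock is asymptotically stable if and only if $P$ has no eigenvalue in $U_\beta$. Moreover $U_\beta=\{\lambda:\beta|\lambda|^2\Re\lambda\le(\Im\lambda)^2\}$, and equality holds at $\lambda(i\omega)$ for real $\omega$.
\end{lem}

\begin{pf}
The eigenvalues of (\ref{eq:y}) solve $\nu^2=\lambda(f+g\nu)$ with $\lambda$ in the spectrum of $P$. With $\zeta=1/\nu$ we have $-1/\lambda=|f|\zeta^2+|g|\zeta$. This polynomial maps $\Re\zeta\ge0$ onto $\{x+iy:\beta x\ge-y^2\}$, boundary to boundary.
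\end{pf}

Thus a point of $\mathbb D\setminus\{0\}$ lies in $U_\beta$ exactly when $b(\lambda)\ge\beta$, where
\begin{equation}\label{eq:b}
b(\lambda)\equiv\frac{(\Im\lambda)^2}{|\lambda|^2\Re\lambda}\le\frac2{|\lambda|^2}.
\end{equation}

Define the symbol $\psi$ and the drift $v$ by
\[
\psi(\mu)=1-\sum_jp_j\mu^j,\qquad v=\sum_j jp_j .
\]
The function $\psi(e^\theta)$ of real $\theta$ has negative second derivative, tends to $-\infty$ at both ends, and vanishes at $0$ with slope $-v$. So $\psi$ has two positive zeros, counted with multiplicity. We call them $1$ and $\kappa$. The cases $v<0$, $v=0$, $v>0$ correspond to $\kappa>1$, $\kappa=1$, $\kappa<1$. For nearest neighbors $\kappa=(1-\rho)/\rho$, as in \cite{VT}.

The equation $\psi(\mu)=\lambda$ has $L+R$ roots, which we order so that $|\mu_1|\le\dots\le|\mu_{L+R}|$. Their moduli are continuous in $\lambda$.

\begin{lem}\label{lem:roots}
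{\bf i)} If $\lambda\notin\mathbb D$, then $|\mu_L|<1<|\mu_{L+1}|$. Also $\mu_L\to0$ as $\lambda\to\infty$.\\
{\bf ii)} At $\lambda=0$ we have $\mu_L=\min(1,\kappa)$ and $\mu_{L+1}=\max(1,\kappa)$, and no other root has modulus $1$ or $\kappa$.
\end{lem}

\begin{pf}
By Rouch\'e's theorem, if $\sum p_jr^j<|1-\lambda|$, then exactly $L$ roots lie in $|\mu|<r$ and none lie on $|\mu|=r$. This gives i). For $\lambda<0$ it applies to every $r$ between the two positive roots, so these roots equal $|\mu_L|$ and $|\mu_{L+1}|$. Now let $\lambda\uparrow0$. Finally, suppose $\psi(\mu)=\psi(|\mu|)=0$. Equality in the triangle inequality gives $\mu^j=|\mu|^j$ whenever $p_j>0$, and hence $\mu=|\mu|$.
\end{pf}

We can now define the amplification per agent and a first threshold:
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{\lambda\in U_\beta}|\mu_L(\lambda)|,\qquad
\beta_w=\sup\{b(\lambda):|\mu_L(\lambda)|>1\},
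\end{equation}
where the supremum of the empty set is $0$. By the argument principle, a point off the curve $\psi(e^{i\phi})$ has $|\mu_L|>1$ exactly when the curve has negative winding number about it.

When $v=0$, two roots meet at $\mu=1$. Put $s_i=\sum j^ip_j$ and $c_0=\sqrt{s_2|f|/2}$. Taking square roots in $-\psi(e^\theta)=-\lambda(\nu)$, we see that for small $\nu$ these roots are $e^{\theta_\pm(\nu)}$, where
\begin{equation}\label{eq:theta}
\theta_\pm(\nu)=\pm\frac{\nu}{c_0}\Big(1-\frac{|g|\nu}{2|f|}\Big)-\frac{s_3\,\nu^2}{6s_2c_0^2}+O(\nu^3)
\end{equation}
are analytic with real coefficients. Near $0$ the difference $\Theta=\theta_+-\theta_-$ therefore satisfies
\begin{equation}\label{eq:Theta}
\Re\Theta'(\nu)\asymp1,\qquad \Re\Theta(i\omega)\asymp\omega^2 .
\end{equation}
So for small $\nu\ne0$ with $\Re\nu\ge0$ we have $\mu_L=e^{\theta_-}$, $\mu_{L+1}=e^{\theta_+}$ and $|\mu_L|<|\mu_{L+1}|$.

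\begin{lem}\label{lem:Lambda}
If $v<0$, then $\Lambda>1$. If $v=0$, then $\Lambda\geq1$, with equality if and only if $\beta\ge\beta_w$, and $\beta_w$ is finite.
\end{lem}

\begin{pf}
If $v<0$, then $\log\mu_L=\lambda/|v|+O(\lambda^2)$ near $0$, while $\lambda(i\omega)=\omega^2/|f|+O(\omega^3)$. So $\Lambda>1$.

Let $v=0$. Then $\Lambda\ge\mu_L(0)=1$. The set $W=\{|\mu_L|>1\}$ is an open subset of $\mathbb D\setminus\{0\}$, and $\Lambda=1$ means that $b<\beta$ on $W$. Since $b(s\lambda)=b(\lambda)/s$ for $s>0$, the function $b$ has no positive maximum on $W$. So the condition is equivalent to $\beta\ge\beta_w$.

Finally, the coefficient of $\nu^2$ in $\theta_-$ has the sign of $\sqrt{\beta/(2s_2)}-s_3/(3s_2^2)$. Fix a $\beta$ that makes it positive. Then $\Re\theta_-\le0$ for small $\nu$ with $\Re\nu\ge0$, so $b<\beta$ on $W$ near $0$. On the rest of $W$ use (\ref{eq:b}).
\end{pf}

We will also use the half-infinite flock on $\{k\le N\}$, in which every $k\le n$ has the weights $p_j$ and there is no leader.

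\begin{lem}\label{lem:max}
If a real function on the half-infinite flock satisfies $u\le Qu$ and attains its maximum, then it attains it at arbitrarily negative $k$. In particular, a complex solution of $u=Qu$ that tends to $0$ at $-\infty$ is zero.
\end{lem}

\begin{pf}
If $k$ is a maximum point and $Q_{kl}>0$, then so is $l$. Follow a chain out of the tail, and then take steps of size $-L$. For the last claim apply this to $\pm\Re u$ and $\pm\Im u$.
\end{pf}

\section{Laplace Transform and Transfer Matrix}

With $\lambda=\lambda(\nu)$, the Laplace transform of the solution of (\ref{eq:y}) is
\begin{equation}\label{eq:Y}
Y(\nu)=\frac{w(\lambda)}{f+g\nu}=\frac{h(\lambda)-\one}{\nu^2},\qquad w=(P-\lambda)^{-1}\one,\qquad h=\one+\lambda w .
\end{equation}
The frequency response $h$ solves
\begin{equation}\label{eq:h}
(1-\lambda)h_k=\sum_lQ_{kl}h_l\quad(1\le k\le N),\qquad h_k=1\quad(k\le0).
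\end{equation}
Taking absolute values shows that $|h_k|\le1$ when $\lambda\notin\mathbb D$.

Put $X_k=(h_{k-L+1},\dots,h_{k+R})$ and $\xi=(h_{n+R+1},\dots,h_N)\in\C^{J-R}$. Then (\ref{eq:h}) takes the form
\begin{equation}\label{eq:transfer}
\ell X_0=\one,\qquad X_k=T(\lambda)X_{k-1}\quad(1\le k\le n),\qquad \B(\lambda)(X_n,\xi)=0 .
\end{equation}
Here $\ell$ selects the first $L$ coordinates, and $\B$ consists of the $J$ tail rows of $I-Q-\lambda$. The companion matrix $T$ has eigenvalues $\mu_i$ and eigenvectors $V(\mu_i)$, where $V(\mu)=(\mu^{1-L},\dots,\mu^R)$.

A sequence that starts in a $T$-invariant subspace $E$ obeys the scalar recurrence given by the characteristic polynomial of $T|_E$. This has two consequences:
\begin{equation}\label{eq:fact}
\begin{array}{l}
\mbox{if $\dim E\le L$, then $\ell$ is injective on $E$;}\\
\mbox{if $\dim E<L$ and $\one\in\ell E$, then $1$ is an eigenvalue of $T|_E$.}
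\end{array}
\end{equation}

Let $\Sigma_0=\{\lambda:|\mu_L|=|\mu_{L+1}|\}$. By \cite{SS} this set has neither interior points nor isolated points. Off $\Sigma_0$, let $E_-$ and $E_+$ be the spectral subspaces of $T$ for the first $L$ and the last $R$ roots. They depend analytically on $\lambda$. The restriction $\B_+$ of $\B$ to $E_+\times\C^{J-R}$ is a map between spaces of dimension $J$. Define
\begin{equation}\label{eq:Sigma}
\Sigma=\Sigma_0\cup\{\lambda\notin\Sigma_0:\det\B_+=0\},\qquad
\beta_s=\sup\{b(\lambda):\lambda\in\Sigma\setminus\{0\}\}.
\end{equation}
The set $\Sigma$ is closed and does not depend on $N$, $f$ or $g$. It lies in $\mathbb D$: for $\lambda\notin\mathbb D$, a null vector of $\B_+$ would give a bounded nonzero solution of $Qu=(1-\lambda)u$ on the half-infinite flock, which is impossible.

Near a point $\lambda_*\notin\Sigma_0$ write
\begin{equation}\label{eq:split}
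X_k=T^k\alpha+T^{k-n}\eta,\qquad \alpha\in E_-,\quad\eta\in E_+ .
\end{equation}
Choose $r$ strictly between $|\mu_L(\lambda_*)|$ and $|\mu_{L+1}(\lambda_*)|$, and put $(\eta,\xi)=r^n(\tilde\eta,\tilde\xi)$. The boundary conditions become
\begin{equation}\label{eq:system}
\ell\alpha+r^n\ell T^{-n}\tilde\eta=\one,\qquad \B_+(\tilde\eta,\tilde\xi)+r^{-n}\B(T^n\alpha,0)=0 .
\end{equation}
In analytic bases, the matrix of this system is ${\rm diag}(\ell|_{E_-},\B_+)+O(q^N)$, uniformly near $\lambda_*$. It is singular exactly at the eigenvalues of $P$.

\begin{prop}\label{prop:regular}
Let $\lambda_*\notin\Sigma$ and $r>|\mu_L(\lambda_*)|$. There is a neighborhood of $\lambda_*$ on which, for large $N$, the matrix $P$ has no eigenvalue, $\max_k|h_k|\le C\max(1,r)^N$, and
\[
\alpha=\alpha_\infty+O(q^N),\qquad(\eta,\xi)=\mathcal R\,T^n\alpha .
\]
Here $\alpha_\infty=(\ell|_{E_-})^{-1}\one$ and $\mathcal R=-\B_+^{-1}\B(\cdot,0)$ are analytic and independent of $N$.
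\end{prop}

\begin{pf}
We may assume $r<|\mu_{L+1}(\lambda_*)|$. Both diagonal blocks of (\ref{eq:system}) are invertible, the first by (\ref{eq:fact}). This gives unique solvability and the two formulas. Both terms of (\ref{eq:split}) are then $O(r^k)$, and $\xi=O(r^n)$.
\end{pf}

The point $\lambda=0$ belongs to every $U_\beta$ and needs separate treatment. For small $\lambda$, let $E_s$, $E_c$ and $E_u$ be the spectral subspaces for the first $L-1$, the next two, and the last $R-1$ roots. They are analytic by Lemma \ref{lem:roots}. By Lemma \ref{lem:max}, $\B$ is injective on $E_u\times\C^{J-R}$ at $\lambda=0$, and hence nearby. Its image has codimension one in $\C^J$. Fix a real vector $\mathbf e$ outside the image at $\lambda=0$. Let $\chi(\lambda)$ be the functional that vanishes on the image and equals $1$ on $\mathbf e$. For small $\theta$ put
\[
d(\theta)=\chi(\lambda)\,\B(\lambda)\big(V(e^\theta),0\big),\qquad \lambda=\psi(e^\theta).
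\]

\begin{lem}\label{lem:origin}
If $v<0$, then $0\notin\Sigma$. If $v\ge0$, then $d(0)=0$ and $d'(0)\ne0$. If $v>0$, then $\det\B_+$ has a simple zero at $\lambda=0$.
\end{lem}

\begin{pf}
If $v<0$, then $0\notin\Sigma_0$ and the solutions in $E_+$ decay at $-\infty$. So Lemma \ref{lem:max} gives the first claim.

Let $v\ge0$. There are unique analytic $\eta(\theta)\in E_u$ and $\xi(\theta)$ with $\B(V(e^\theta)+\eta,\xi)=d(\theta)\mathbf e$. They define a function $u(\theta)$ on the half-infinite flock such that
\[
\big(I-Q-\psi(e^\theta)\big)u=d(\theta)\mathbf e ,
\]
where $\mathbf e$ is supported in the tail. The difference $u_k-e^{(k-n)\theta}$ decays exponentially as $k\to-\infty$, uniformly for small complex $\theta$. By uniqueness, $u(0)=\one$ and $d(0)=0$. Suppose $d'(0)=0$. Then $\hat u=\Re\partial_\theta u(0)$ satisfies $(I-Q)\hat u=-v\one\le0$, and $\hat u_k=k-n+o(1)$ at $-\infty$. This contradicts Lemma \ref{lem:max}.

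When $\lambda\notin\Sigma_0$ and $\mu_{L+1}=e^\theta$, we have $E_+=\C V(e^\theta)\oplus E_u$. So $\det\B_+$ equals $d(\theta)$ times a nonvanishing factor. If $v>0$, then $\theta$ is an analytic coordinate near $\lambda=0$, and the last claim follows.
\end{pf}

\begin{theo}\label{theo:threshold}
The threshold $\beta_s$ is finite. If $\Sigma$ has empty interior and $\beta<\beta_s$, then for all large $N$ the flock is not asymptotically stable. The set $\Sigma$ has empty interior if $R=1$, and also for the clamped tail, where $\Sigma\subset\Sigma_0\cup\{0\}$.
\end{theo}

\begin{pf}
If $v\ne0$, Lemma \ref{lem:origin} shows that $\Sigma$ has no nonzero point near $0$. If $v=0$, then (\ref{eq:Theta}) and $d(\theta_+)\neq0$ show the same for $\Sigma\cap U_1$. In either case $b<1$ on $\Sigma\setminus\{0\}$ near $0$, and (\ref{eq:b}) gives $\beta_s<\infty$.

For the second claim we use a standard argument on limits of zeros (compare \cite{So}). Some $\lambda_*\in\Sigma$ is an interior point of $U_\beta$. Suppose that for infinitely many $N$ there is no eigenvalue in $U_\beta$. If $\lambda_*\notin\Sigma_0$, it is an isolated zero of $\det\B_+$, and Hurwitz's theorem applied to (\ref{eq:system}) gives a contradiction.

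If $\lambda_*\in\Sigma_0$, move it slightly within $\Sigma_0$ so that the roots are distinct analytic functions on a disc about $\lambda_*$ contained in $U_\beta$. Let $\Delta_N$ be the determinant of $(X_0,\xi)\mapsto(\ell X_0,\B(T^nX_0,\xi))$. Along our sequence, the functions $n^{-1}\log|\Delta_N|$ are harmonic and uniformly bounded above on the disc. Off $\Sigma$, the determinant of (\ref{eq:system}) equals $\Delta_N\prod_{i>L}\mu_i^{-n}$ up to a factor independent of $N$, and it has a nonzero limit. So our functions converge on a dense set to the continuous function $G=\sum_{i>L}\log|\mu_i|$. By Harnack's principle $G$ is harmonic.

Now $G$ is the maximum, over sets $S$ of $R$ branches, of the harmonic functions $\sum_{\mu\in S}\log|\mu|$. At $\lambda_*$ the maximum is attained by two sets that differ by one exchange. By the maximum principle both sums equal $G$ on the disc. Thus two distinct branches have equal moduli, and so a constant ratio $\zeta\ne1$. Then $\psi(\zeta\mu)\equiv\psi(\mu)$, contrary to the condition on the gcd.

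If $R=1$, then in the basis $V(\mu_{L+1})$ the determinant of $\B_+$ is a Laurent polynomial in $\mu_{L+1}$. It is nonzero for $\lambda\notin\mathbb D$, so it has finitely many zeros. For the clamped tail, a null vector of $\B_+$ extends to a nonzero solution in $E_+$ with $u_N=\dots=u_{N+R}$. This solution obeys a recurrence of order $R$, so $1$ must be a root and $\lambda=0$.
\end{pf}

\section{The Dominant Frequencies}

Throughout this section $\beta>\beta_s$, so that $U_\beta\cap\Sigma\subset\{0\}$. Set $y=0$ for $t<0$. Once the flock is known to be asymptotically stable, we have
\begin{equation}\label{eq:inverse}
y_k(t)=\frac1{2\pi}\int_{-\infty}^\infty Y_k(i\omega)e^{i\omega t}\,d\omega .
\end{equation}
Let $y_k^{\rm low}$ and $y_k^{\rm high}$ be the parts of this integral over $|\omega|\le\delta$ and $|\omega|>\delta$. We begin with the low frequencies.

\begin{prop}\label{prop:low}
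For large $N$ the flock is asymptotically stable. Given $\varepsilon>0$, for every sufficiently small $\delta$ and uniformly in $k$ and $t\ge0$,
\[
|y_k^{\rm low}(t)|\le
\begin{cases}
C\kappa^{-N/2}&\mbox{if }\kappa<1,\\
C(1+\varepsilon)^N&\mbox{if }\kappa\ge1,\\
CN&\mbox{if }\kappa=\Lambda=1 .
\end{cases}
\]
\end{prop}

\begin{pf}
By Proposition \ref{prop:regular} and compactness, for large $N$ no $\lambda(\nu)$ with $\Re\nu\ge0$ and $|\nu|\ge\delta$ is an eigenvalue of $P$. So only $|\nu|\le\delta$ remains to be examined.

\medskip\noindent{\bf The case $\kappa>1$.}
Here $0\notin\Sigma$ and $\mu_L(0)=1$. By Proposition \ref{prop:regular} there is no eigenvalue near $0$, and $|Y_k|\le C(1+\varepsilon)^N$ on $|\nu|=\delta$. The maximum principle extends the bound to the disc.

\medskip\noindent{\bf The case $\kappa<1$.}
By Lemma \ref{lem:origin} and Rouch\'e's theorem, the determinant of (\ref{eq:system}) has exactly one zero $\lambda_0$ in a small fixed disc about $0$, and $\lambda_0\to0$. Being the only eigenvalue there, it is real. Hence it is positive and lies outside $U_\beta$.

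On the boundary of the disc, $h$ and $w$ are bounded by Proposition \ref{prop:regular}. Inside, $w$ has at most a simple pole at $\lambda_0$. So $(\lambda_0-\lambda)w_k$ is analytic and bounded there, and
\[
Y_k(\nu)=\frac{\varrho_k}{\nu^2-\lambda_0(f+g\nu)}+O(1)\qquad(|\nu|\le\delta),\qquad|\varrho_k|\le C .
\]
The fraction is the transform of $\varrho_kx(t)$, where $\ddot x=\lambda_0(fx+g\dot x)$, $x(0)=0$ and $\dot x(0)=1$. Since $\dot x^2+\lambda_0|f|x^2$ does not increase, $|x|\le(\lambda_0|f|)^{-1/2}$. The integral of the modulus of the fraction over $|\omega|>\delta$ is bounded. Therefore $|y_k^{\rm low}|\le C\lambda_0^{-1/2}$.

It remains to prove $\lambda_0^{-1}\le C\kappa^{-N}$. We have $\lambda_0^{-1}\le\|P^{-1}\|_\infty$, which is the largest expected time for the Markov chain to reach the leader. Start the chain at $k\le n$ and stop it when it leaves $\{1,\dots,n\}$. By Wald's identity this takes expected time at most $(n+R-k)/v$. Since $\kappa^{\,\rm position}$ is a martingale, the probability $p$ of stopping at the leader satisfies $\kappa^k\le p\,\kappa^{1-L}+\kappa^{n+1}$. Hence $p\ge c\kappa^N$. A stay in the tail has bounded expected length and ends at some $k>n-L$. So after a first stage of expected length $O(N)$, the chain performs cycles of bounded expected length, each of which reaches the leader with probability at least $c\kappa^N$. The bound follows.

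\medskip\noindent{\bf The case $\kappa=1$.}
We first reduce (\ref{eq:transfer}) to two equations. Write
\[
X_k=T^k(\alpha+\zeta)+T^{k-n}\eta,\qquad\alpha\in E_s,\quad\zeta\in E_c,\quad\eta\in E_u .
\]
Call a quantity \emph{negligible} if it is analytic and $O(q^N)$ on $|\nu|\le2\delta$. The maps $T^n|_{E_s}$ and $T^{-n}|_{E_u}$ are negligible. The exponential growth rate of $T^{\pm k}|_{E_c}$ tends to zero with $\delta$. So for small $\delta$ those two maps remain negligible after multiplication by a bounded number of such powers with $k\le n$.

Let $\chi_0(\lambda)$ be a nonzero analytic functional on $\C^L$ that vanishes on $\ell E_s$ and is real for real $\lambda$. By (\ref{eq:fact}), $\chi_0\one\ne0$. Apply left inverses of $\ell|_{E_s}$ and of $\B|_{E_u\times\C^{J-R}}$ to the two boundary conditions. The coupling between $\alpha$ and $\eta$ is negligible, so this determines $\alpha,\eta,\xi$ as affine functions of $\zeta$, with
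\[
|\alpha|+|\eta|+|\xi|\le C\,(1+|\zeta|+|T^n\zeta|).
\]
The two remaining equations are
\begin{equation}\label{eq:two}
\chi_0\ell\zeta=\chi_0\one,\qquad\chi\B(T^n\zeta,0)=0,
\end{equation}
up to negligible changes in the coefficients and the right hand sides.

Put $V_\pm=V(e^{\theta_\pm})$, $l_\pm=\chi_0\ell V_\pm$ and $d_\pm=d(\theta_\pm)/\Theta$. These are analytic in $\nu$. At $\nu=0$ we have $l_+=l_-\ne0$ and, by Lemma \ref{lem:origin}, $d_+=-d_-\ne0$. The vectors $V_-$ and $(V_+-V_-)/\Theta$ form an analytic basis of $E_c$. In this basis the determinant of (\ref{eq:two}) is $l_-d_+e^{n\theta_+}-l_+d_-e^{n\theta_-}$. With the negligible changes it becomes $l_-d_+e^{n\theta_+}F$, where
\[
F=1+e^{-\Phi}+\mbox{negligible},\qquad
\Phi=n\Theta-\log\Big(\!-\frac{l_+d_-}{l_-d_+}\Big),\qquad\Phi(0)=0 .
\]
So $\lambda(\nu)$ is an eigenvalue of $P$ exactly when $F(\nu)=0$. Cramer's rule gives
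\[
F\,T^k\zeta=\frac{\chi_0\one}{l_-}\Big(e^{k\theta_-}V_--\frac{d_-}{d_+}\,e^{k\theta_+-n\Theta}V_+\Big)+\mbox{negligible}.
\]
The exponents are affine in $k$, so their real parts are largest at $k=0$ or $k=n$. Thus
\begin{equation}\label{eq:Fh}
\max_k|Fh_k|\le C\max\big(1,|e^{n\theta_-}|,|e^{-n\Theta}|\big).
\end{equation}
The function $\Phi$ has real coefficients. By (\ref{eq:Theta}), on $|\nu|\le\delta$,
\begin{equation}\label{eq:Phi}
\Re\Phi'\asymp|\Phi'|\asymp N,\qquad\Phi''=O(N),\qquad\Re\Phi(i\omega)\asymp N\omega^2 .
\end{equation}

Let $\Re\nu\ge0$. If $|\Phi|\le1$, then $\Re e^{-\Phi}>0$. Otherwise $|\nu|\ge c/N$, and (\ref{eq:Phi}) gives $\Re\Phi\ge c/N$. In both cases $F\ne0$. This proves asymptotic stability.

Next choose $H\in[N^{-1/2},2N^{-1/2}]$ with $\Im\Phi(iH)\in2\pi\mathbb Z$. For $H\le|\omega|\le\delta$ we have $\Re\Phi(i\omega)\ge c$, so $|F|\ge c$. By (\ref{eq:Y}) and (\ref{eq:Fh}), these frequencies contribute at most $C\sqrt N\max_{|\omega|\le\delta}|\mu_L|^N$. This is $O((1+\varepsilon)^N)$, and it is $O(\sqrt N)$ if $\Lambda=1$.

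We finish by showing that $|\omega|\le H$ contributes $O(N)$. Push this segment across the rectangle
\[
-K/N\le\Re\nu\le0,\qquad|\Im\nu|\le H,
\]
where the constant $K$ is so large that $\Re\Phi\le-1$ on the left side. In the rectangle $n\Re\theta_\pm=O(1)$, so $|Fh_k|\le C$. On the horizontal sides $\Im\Phi'=O(NH)$, so $\Im\Phi$ stays within $O(H)$ of $2\pi\mathbb Z$. Hence $|F|\ge\frac12$ on all three new sides. There $|Y_ke^{\nu t}|\le C|\nu|^{-2}$, and these sides contribute $O(N)$.

At a zero of $F$ in the rectangle, $\Phi=(2j+1)\pi i+O(q^N)$ for some integer $j$. Consequently $|F'|\ge cN$ and $|\nu|\ge c|2j+1|/N$. By (\ref{eq:Phi}), two zeros with the same $j$ would be $O(q^N)$ apart. This is impossible, because $F''=O(N^2)$ in the rectangle. Since $P$ is invertible, $Y_k$ is regular at $0$. The residues of $Y_ke^{\nu t}$ therefore add up to at most $\sum_jCN/(2j+1)^2=O(N)$.
\end{pf}

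We turn to the frequencies that are amplified most. Suppose $\Lambda\ge1$. A \emph{peak} is a pair $(\nu_*,\mu_*)$ with $\nu_*\ne0$ and $\Re\nu_*\ge0$, where $\mu_*$ is one of the first $L$ roots at $\lambda(\nu_*)$ and $|\mu_*|=\Lambda$.

\begin{lem}\label{lem:peaks}
At a peak, $\nu_*=i\omega_*$ is imaginary and $\mu_*$ is a simple root. Its continuation $\mu(\omega)$ along the imaginary axis has a strict local maximum of modulus at $\omega_*$. If $\Lambda>1$, the set of peaks is finite and nonempty.
\end{lem}

\begin{pf}
Since $\lambda'(\nu_*)\ne0$, the equation $\lambda(\nu)=\psi(\mu)$ defines a nonconstant analytic function $\nu(\mu)$ near $\mu_*$. Because $\lambda(\nu_*)\notin\Sigma_0$, each such $\mu$ is one of the first $L$ roots at $\psi(\mu)$. So $|\mu|>\Lambda$ forces $\Re\nu(\mu)<0$. It follows that $\Re\nu_*=0$. It also follows that $\nu'(\mu_*)\ne0$: otherwise angles at $\mu_*$ would be at least doubled, and the image of $\{|\mu|>\Lambda\}$ would not fit in a half-plane. So $\mu_*$ is simple.

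If the local maximum were not strict, the real analytic function $|\mu(\omega)|$ would be constant. Then $\psi$ would map an arc of the circle $|\mu|=\Lambda$ into the curve $\beta|\lambda|^2\Re\lambda=(\Im\lambda)^2$. By analyticity it would map the whole circle into that curve. The only real point of the curve is $0$, so $\psi(\Lambda)=\psi(-\Lambda)=0$. This contradicts Lemma \ref{lem:roots}. Thus peaks are isolated. If $\Lambda>1$, they form a nonempty compact set by the same lemma.
\end{pf}

At a peak, $\log\mu(\omega)$ therefore has an expansion
\begin{equation}\label{eq:order}
\log\mu(\omega)=\log\mu_*-i\tau(\omega-\omega_*)+a(\omega-\omega_*)^{m_*}+\cdots,
\end{equation}
with $\tau$ real, $a\ne0$ and $m_*\ge2$. When $\Lambda>1$, we define $m$ to be the largest of the orders $m_*$.

\begin{prop}\label{prop:high}
Fix a small $\delta>0$. If $\Lambda\le1$, then $|y_k^{\rm high}(t)|\le C$. If $\Lambda>1$, then
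\[
|y_k^{\rm high}(t)|\le CN^{-1/m}\Lambda^N
\qquad\mbox{and}\qquad
\max_{n-L<k\le n+R}\ \sup_{t>0}|y_k(t)|\ge cN^{-1/m}\Lambda^N .
\]
\end{prop}

\begin{pf}
For large $|\omega|$ we have $|Y_k|\le2\omega^{-2}$. A compact set of nonzero frequencies on which $|\mu_L|<r$ contributes $O(\max(1,r)^N)$, by Proposition \ref{prop:regular}. This settles the case $\Lambda<1$. For $\Lambda\ge1$ it leaves short intervals around the peak frequencies.

Near such a frequency, let $\Pi_\mu$ be the rank one spectral projections of $T$ for the branches $\mu$ that peak there. Then $T^k\alpha=\sum_\mu\mu^k\Pi_\mu\alpha+O(r^k)$ for some $r<\Lambda$. The negative powers of $T|_{E_+}$ are bounded on a complex neighborhood, since $|\mu_{L+1}|>\Lambda\ge1$. So (\ref{eq:split}) and Proposition \ref{prop:regular} give
\begin{equation}\label{eq:hpeak}
h_k=\sum_\mu\big(A_\mu\,\mu^{\min(k,n)}+\tilde A_\mu\,\mu^n\big)+O(\max(1,r)^N).
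\end{equation}
The coefficients are analytic and bounded on a complex neighborhood, uniformly in $k$ and $N$. By Cauchy's estimate their derivatives are bounded too. If $\Lambda=1$, (\ref{eq:hpeak}) shows that $h_k$ is bounded, and we are done.

Let $\Lambda>1$. We claim that on a short interval $I$ about $\omega_*$, for $A$ bounded in $C^1(I)$ and $k\geq1$,
\begin{equation}\label{eq:osc}
\Big|\int_IA(\omega)\mu(\omega)^ke^{i\omega t}\,d\omega\Big|\le Ck^{-1/m_*}\Lambda^k .
\end{equation}
If $\Re a\ne0$ in (\ref{eq:order}), then $|\mu|\le\Lambda\exp(-c|\omega-\omega_*|^{m_*})$, and it suffices to take absolute values. Otherwise $\Im a\ne0$, and we use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St}. It says that if $\phi$ is real and $|\phi^{(j)}|\ge c$ on $I$ for some $j\ge2$, then
\[
\Big|\int_Ie^{ik\phi}G\Big|\le C(j,c)\,k^{-1/j}\Big(\sup_I|G|+\int_I|G'|\Big).
\]
Take $j=m_*$, $\phi=\arg\mu+\omega t/k$ and $G=A\,(|\mu|/\Lambda)^k$. The variation of $G$ is bounded, because $|\mu|$ is monotone on each side of $\omega_*$. This proves (\ref{eq:osc}). Since $k^{-1/m_*}\Lambda^k\le CN^{-1/m}\Lambda^N$ for $1\le k\le N$, the upper bound follows.

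For the lower bound take a peak with $m_*=m$, and write $\Pi=\Pi_\mu$. Then
\[
\Pi X_n=\mu^n\big(\Pi\alpha_\infty+O(q^N)\big).
\]
At $\omega_*$ we have $\Pi\alpha_\infty\ne0$. Otherwise $\alpha_\infty$ would lie in an invariant subspace of dimension $L-1$, and (\ref{eq:fact}) would give $\lambda(i\omega_*)=\psi(1)=0$. Let $\varphi\ge0$ be a nonzero smooth function supported in $[-1,1]$, and let $\sigma=\varepsilon N^{-1/m}$. Consider
\[
\mathcal I=\int\varphi\Big(\frac{\omega-\omega_*}{\sigma}\Big)\,\Pi X_n\,e^{i\omega\tau n}\,d\omega .
\]
By (\ref{eq:order}), on the support of the integrand $\mu^ne^{i\omega\tau n}$ equals $\mu_*^ne^{i\omega_*\tau n}(1+O(\varepsilon^m))$. So for a small fixed $\varepsilon$ we get $|\mathcal I|\ge cN^{-1/m}\Lambda^N$.

On the other hand, the entries of $X_n$ are $1-\omega^2Y_k(i\omega)$ with $n-L<k\le n+R$. The Fourier transform of $\omega^2\Pi(\omega)\varphi((\omega-\omega_*)/\sigma)$ is bounded in $L^1$. Indeed, that norm is unchanged by translation and dilation in $\omega$, and the rescaled function is supported in $[-1,1]$ and bounded in $C^2$. Writing the integral as a convolution in time, we get $|\mathcal I|\le C(1+\max_k\sup_t|y_k(t)|)$, with $k$ in the stated range.
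\end{pf}

\section{Impulse Stability}

We use the notion of impulse stability of \cite{V,VT}, with the last agent replaced by the worst one. For the flock of \cite{VT} we will see that this makes no difference.

\begin{defn}
The flock is impulse stable if it is asymptotically stable for all large $N$ and, for $i=0,1,2$,
\[
\limsup_{N\to\infty}\Big(\max_k\sup_{t>0}|y_k^{(i)}(t)|\Big)^{1/N}\le1 .
\]
\end{defn}

Only $i=0$ needs to be checked. Write $\|\cdot\|$ for the supremum over $k$ and $t>0$; for an asymptotically stable flock these suprema are finite. Equation (\ref{eq:y}) gives $\|\ddot y\|\le2|f|\,\|y\|+2|g|\,\|\dot y\|$. Taylor's formula gives $\|\dot y\|\le2\|y\|/s+s\|\ddot y\|/2$ for every $s>0$. Taking $s=1/(2|g|)$, and then differentiating (\ref{eq:y}), we obtain
\begin{equation}\label{eq:deriv}
\|y^{(i)}\|\le CZ_N\qquad(i=1,2,3).
\end{equation}

\begin{theo}\label{theo:main}
Consider the flock (\ref{eq:model}), with any weights and any tail as in the Introduction, and let $\beta>\beta_s$. Then for large $N$ it is asymptotically stable, and
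\[
Z_N\asymp N+\kappa^{-N/2}+N^{-1/m}\Lambda^N ,
\]
where the last term is omitted if $\Lambda\le1$. The same holds if the maximum in $Z_N$ is restricted to the last $L+J$ agents.
\end{theo}

\begin{pf}
For the upper bound add the estimates of Propositions \ref{prop:low} and \ref{prop:high}. If $\Lambda>1$, take $1+\varepsilon<\Lambda$. If $\Lambda\le1$, Lemma \ref{lem:Lambda} shows that either $\kappa<1$ or $\kappa=\Lambda=1$.

The lower bound by the third term is in Proposition \ref{prop:high}. We prove the other two for agent $N$.

With the leader included, (\ref{eq:model}) is a first order linear system whose matrix is bounded in the maximum norm. The only nonzero initial value is $\dot z_0=1$. Each multiplication by the matrix advances at most $L+J$ sites. So $|z_N(t)|\le\sum_{j\ge N/(L+J)}(Ct)^j/j!\le1$ for $t\le cN$. Hence $|y_N(cN)|\ge cN-1$.

Now let $\kappa<1$. Put $\lambda=-4\kappa^{n-L+1}$ and $u_k=\kappa^k+\frac14$. Then $u_k\ge1$ for $k\le0$, and $(Qu)_k=u_k$ for $1\le k\le n$. In the tail,
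\[
(Qu)_k\le\kappa^{n-L+1}+\tfrac14\le(1-\lambda)u_k .
\]
So $u$ is a supersolution of (\ref{eq:h}). As $(P-\lambda)^{-1}$ has nonnegative entries, $h_N\le u_N\le\frac12$. The positive $\nu$ with $\lambda(\nu)=\lambda$ satisfies $\nu\asymp\kappa^{N/2}$. Therefore
\[
\sup_t|y_N(t)|\ge\nu|Y_N(\nu)|=\frac{1-h_N}{\nu}\ge c\kappa^{-N/2}.
\]
\end{pf}

Together with Lemma \ref{lem:Lambda} and (\ref{eq:deriv}), this gives:

\begin{cory}\label{cor:stable}
Let $\beta>\beta_s$. Then $Z_N^{1/N}\to\max(\Lambda,\kappa^{-1/2})$. The flock is impulse stable if and only if $v=0$ and $\beta\ge\beta_w$. In that case $Z_N\asymp N$, also when $\beta=\beta_w$.
\end{cory}

We return to the flock of \cite{VT}, with $0<\rho<1$. Here $\mu_1\mu_2=\kappa$ and $1-\lambda=\rho(\mu_1+\mu_2)$, so $\Sigma_0$ is real. The last equation amounts to $h_{N+1}=h_{N-1}$, so $\B_+$ is singular only if $\mu_2=\pm1$. Thus $\Sigma$ is real and $\beta_s=0$. For $\rho\ge\frac12$ we have $\Lambda\le\sqrt\kappa\le1$. Theorem \ref{theo:main} and its proof then recover the orders $N$ and $\kappa^{-N/2}$ found for the last agent in \cite{VST} and \cite{VT}. In the remaining case we can describe the whole orbit.

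\begin{theo}\label{theo:packet}
Consider the flock of \cite{VT} with $0<\rho<\frac12$ and any $f,g<0$. Let $\mu(\omega)=\mu_1(\lambda(i\omega))$. Then $|\mu|$ has exactly one critical point $\omega_*$ in $(0,\infty)$, and $|\mu(\omega_*)|=\Lambda\in(1,\sqrt\kappa)$. Evaluate at $\omega_*$ the quantities
\[
\tau=i(\log\mu)',\qquad D=-(\log\mu)'',\qquad
A=\frac{\mu_2-\mu_1}{(1-\rho)(\mu_2-\mu_2^{-1})}.
\]
Then $\tau>0$, $\Re D>0$, $A\ne0$, and uniformly in $t\ge0$
\begin{equation}\label{eq:packet}
z_N(t)-t=-\frac2{\omega_*^2}\,\Re\left[\frac{A\,\mu(\omega_*)^N}{\sqrt{2\pi DN}}\,
\exp\Big(i\omega_*t-\frac{(t-\tau N)^2}{2DN}\Big)\right]+O\Big(\frac{\Lambda^N}N\Big),
\end{equation}
with the principal square root. For $j=0,1,2$,
\[
\sup_{t>0}\Big|\frac{d^j}{dt^j}(z_N-z_0)\Big|=(1+o(1))\;|A|\,\omega_*^{\,j-2}\sqrt{\frac2{\pi|D|N}}\;\Lambda^N .
\]
\end{theo}

\begin{pf}
The variable $x=\Re\lambda(i\omega)=|f|\omega^2/(f^2+g^2\omega^2)$ is a diffeomorphism from $(0,\infty)$ to $(0,1/\beta)$. By Lemma \ref{lem:region}, $(\Im\lambda)^2=\beta x^3/(1-\beta x)$. Put $r=|\mu|$; since $\Sigma_0$ is real, $r<\sqrt\kappa$. The point $1-\lambda=(1-\rho)/\mu+\rho\mu$ lies on the ellipse with semi-axes $e_\pm(r)=(1-\rho)/r\pm\rho r$. That is,
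\[
E(x,r)\equiv\frac{(1-x)^2}{e_+(r)^2}+\frac{\beta x^3}{(1-\beta x)\,e_-(r)^2}=1 .
\]
For $r<\sqrt\kappa$ both semi-axes have negative derivative, so $E_r>0$. Expanding $(1-\beta x)^{-1}$ in powers of $x$ shows that $E_{xx}>0$. At any critical point of $r(x)$ we thus have $r''=-E_{xx}/E_r<0$. So there is at most one critical point, and it is a nondegenerate maximum. By Lemmas \ref{lem:Lambda} and \ref{lem:peaks} there is one, and its value is $\Lambda>1$. In particular $\tau$ is real, $\Re D>0$ and $m=2$.

Solving the recurrence (see also \cite[Corollary 5.3]{V}) gives
\[
h_N=\frac{\kappa^N}{1-\rho}\;\frac{\mu_2-\mu_1}{(\mu_2-\mu_2^{-1})\mu_2^N-(\mu_1-\mu_1^{-1})\mu_1^N}.
\]
So $h_N=A(\omega)\mu(\omega)^N(1+O(q^N))$ near $\omega_*$. The factor $A$ is finite and nonzero because $|\mu_2|>\max(1,|\mu_1|)$.

By Proposition \ref{prop:regular} and the first case in the proof of Proposition \ref{prop:low}, the integral of $|Y_N(i\omega)|$ outside fixed neighborhoods of $\pm\omega_*$ is $O((q\Lambda)^N)$. Near $\omega_*$ put $u=\omega-\omega_*$, and replace $Y_N(i\omega)$ by
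\[
-\omega_*^{-2}A\,\mu(\omega_*)^N\exp\big(-i\tau Nu-\tfrac12DNu^2\big).
\]
The error in $L^1$ is at most $C\Lambda^N\int(|u|+N|u|^3)e^{-cNu^2}du=O(\Lambda^N/N)$. Evaluate the Gaussian integral in (\ref{eq:inverse}), and add the conjugate contribution of $-\omega_*$. This shows that $y_N(t)$ equals the right side of (\ref{eq:packet}) for all real $t$.

The envelope of the main term is largest at $t=\tau N$ and varies on the scale $\sqrt N$, while $e^{i\omega_*t}$ has a fixed period. Since $y_N$ vanishes for $t<0$, we must have $\tau>0$. The formula for $j=0$ follows.

By (\ref{eq:deriv}) and Theorem \ref{theo:main}, the third derivative of the remainder in (\ref{eq:packet}) is $O(\Lambda^N/\sqrt N)$ on $t>0$. The remainder itself is $O(\Lambda^N/N)$. By the Landau--Kolmogorov interpolation inequality on a half-line, its first two derivatives are $o(\Lambda^N/\sqrt N)$. Differentiating the bracket in (\ref{eq:packet}) multiplies it by $i\omega_*$, up to $O(\Lambda^N/N)$. This gives the cases $j=1,2$.
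\end{pf}

We close with an example of behavior that the flock of \cite{VT} does not show. Take the clamped tail and, for $s>0$, the weights
\[
\sum_jp_j\mu^j=\frac{(s+\mu)^3}{(s+1)^3\,\mu},\qquad L=1,\quad R=2,\quad v=\frac{2-s}{1+s}.
\]
Two distinct roots of equal modulus also have equal $|s+\mu|$, so they are conjugate. A multiple root is $-s$ or $s/2$. In both cases $\lambda$ is real, so $\beta_s=0$ by Theorem \ref{theo:threshold}.

Let $s=2$, so that $v=0$. With $\gamma=\cos\phi$,
\[
\psi(e^{i\phi})=\tfrac2{27}(1-\gamma)(8+\gamma+i\sin\phi),\qquad
b\big(\psi(e^{i\phi})\big)=\frac{27(1+\gamma)}{2(8+\gamma)(65+16\gamma)} .
\]
The curve is simple and runs clockwise, so its interior is the set $\{|\mu_1|>1\}$. Since $b$ increases with $|\Im\lambda|$, its supremum over the interior equals its supremum over the curve. The last expression increases with $\gamma$, because its logarithmic derivative is at least $\frac12-\frac17-\frac{16}{49}>0$. Hence $\beta_w=\frac1{27}$.

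Thus, for any negative gains, large flocks with these weights are asymptotically stable. The transient is linear in $N$ if $g^2\ge|f|/27$, and exponential if $g^2<|f|/27$. In the second case, lower $s$ slightly. The weights then favor the rear, but by continuity $\Lambda>\kappa^{-1/2}>1$. So the wave packet outgrows the slow oscillation that governs the rear-weighted flock of \cite{VT}.

\end{document}
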